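# Ill-Defined Variables and Common Shocks: A Corrected Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

Casini, Moneta, and Capasso propose that an apparent collider with no shock of its own is an ill-defined aggregate with two determinants. As printed, this criterion is false. We correct it and prove the corrected form by one application of the contraction rule for conditional independence, with no enumeration of graphs. The correction counts groups of determinants, tests common shocks jointly, and requires that the two outer variables share no shock. To identify the causal graph, the outer variables must also be neither aggregates nor determinants of the middle one. Under these requirements on the outer variables, the printed conclusion holds verbatim when only two shocks reach the middle variable.

**1. The Problem of Detecting Ill-Defined Variables.** An aggregate may conceal components that do different causal work. In the example of Spirtes and Scheines (2004), total cholesterol (TC) is the sum of two independent quantities, HDL and LDL. The first causes one disease (D1), and the second causes another (D2). Fixing TC does not fix the risk of either disease. Aggregation also disturbs the independencies on which causal search relies (Wahl, Ninad, and Runge 2023; Ninad et al. 2025; Luo, Sun, and Zhang 2026).

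Casini, Moneta, and Capasso (2021) propose to expose such variables by asking which independent shocks reach which observed variables. Their central result is their proposition 2, which we call *the criterion*; their other propositions are not treated here. Their proof, the only one we know of, sorts through eight patterns of edges and reads ill-definedness off the survivor. It does not check the screening-off clause in the definition of that notion.

The printed statement cannot be proved, because each of its three conclusions has counterexamples. We give these and prove a corrected version of all three conclusions, in one respect with a weaker notion of ill-definedness. We then give conditions under which the printed notion is recovered. The argument dispenses with two of the printed hypotheses and uses no result of the original article.

The ingredients are borrowed. Casini et al. observe, at the end of their proof, that a determinant feeding neither outer variable would supply an idiosyncratic shock; we begin there. Reading structure from the reach of shocks is familiar from linear non-Gaussian models (Hoyer et al. 2008; Yang et al. 2021). So is, from latent variable models, the pooling of sources that have the same observed children (Evans 2016).

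**2. Screening Off with Ill-Defined Variables.** Write $\perp$ for probabilistic independence. Besides symmetry, we need three rules, valid for arbitrary random vectors (Dawid 1979):

> **(Function)** If $P\perp Q\mid R$ and $Q'$ is a function of $(Q,R)$, then $P\perp Q'\mid R$.
>
> **(Weak union)** If $P\perp (Q,Q')\mid R$, then $P\perp Q\mid (Q',R)$.
>
> **(Contraction)** If $P\perp Q\mid R$ and $P\perp Q'\mid (Q,R)$, then $P\perp (Q,Q')\mid R$.

Consider cholesterol again. D1 and D2 are independent but become dependent given TC, so a search algorithm reports the collider D1 → TC ← D2. Now, once HDL and TC are known, D2 says nothing more about D1. If TC made HDL irrelevant to D1, contraction would therefore give D1 $\perp$ D2 | TC. Thus the dependence that misleads the algorithm also shows that the composition of TC matters. The general proof is this same argument.

**3. The Representation Framework.** We recall the definitions of Casini et al.

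> **Augmented structural causal model** There are finitely many variables, related acyclically. An *ordinary* variable has an assignment $W:=f_W(\mathbf{Par}_W,S_W)$, where the parents are ordinary and the *shocks* $S_W$ are mutually independent. An *aggregate* has an assignment $I:=f_I(\mathbf{Det}_I)$, with at least two *determinants*. Parents send standard edges ($\to$), and determinants send modified edges ($\Rightarrow$).

We expand nested aggregates by substitution, so that determinants are ordinary.¹ The graph on the ordinary variables is $\mathcal G_W$. It satisfies the Causal Markov Condition automatically. The Causal Faithfulness Condition (CFC) says that each conditional independence among these variables is a d-separation in $\mathcal G_W$.

Every variable counts as its own ancestor. The shock $S_W$ *hits* $V$ if $W$ is an ancestor of $V$. Each variable is a function of the shocks that hit it, and the ancestors of an ordinary variable are ordinary.

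> **Independent component representation** Over an observed set $\mathbf O$, this representation *lists* the shocks of the ordinary variables in $\mathbf O$ and of the determinants of the aggregates in $\mathbf O$. A listed shock is *idiosyncratic* to $Y$ if it hits $Y$ and no other member of $\mathbf O$.

Let $\mathbf C_X$ be the vector of all shocks that hit both $X$ and $Y$. These can be tested one at a time or together.

> **Ill-defined variables** Let $X\ne Y$ descend from a determinant of the aggregate $Y$. Then $Y$ *severally fails to screen* $X$ if $X\not\perp S\mid Y$ for every $S$ in $\mathbf C_X$ that is listed over $\{X,Y\}$. It *jointly fails to screen* $X$ if $X\not\perp\mathbf C_X\mid Y$. We call $Y\in\mathbf O$ severally (jointly) *ill-defined* in $\mathbf O$ if it severally (jointly) fails to screen some $X\in\mathbf O$.

The several reading is the printed one. It implies the joint reading, and the two agree when $\mathbf C_X$ is a single shock, as for TC and D1.

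> **Graph over the observed variables** For $P,Q\in\mathbf O$, the graph $\mathcal G_O$ has $P\Rightarrow Q$ if $P$ is a determinant of $Q$, and otherwise $P\to Q$ if a directed path with unobserved interior leads from $P$ to $Q$. If an unobserved determinant of $P$ reaches $Q$ by standard edges with unobserved interior, it has $P\diamond\!\!\to Q$ when $P$ fails to screen $Q$, and $P\to Q$ when it does not fail. A pair not otherwise joined has $P\leftrightarrow Q$ if unobserved directed paths reach both from an unobserved common ancestor.²

1. Otherwise the shocks behind an aggregate of aggregates go unlisted, and a true collider can pass the test.

2. The printed clause for $\diamond\!\!\to$ displays a single standard edge, and the clause for $\leftrightarrow$ does not mention other edges. We follow the authors' examples and proofs, which allow longer paths and draw one edge per pair.

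**4. Identification.** The published claim is the following.

> **The criterion as printed** Let $\mathbf O=\{X,Y,Z\}$, with CFC in $\mathcal G_W$. Suppose that (i) $X\perp Z$; (ii) $X\not\perp Y$, $Y\not\perp Z$, and $X\not\perp Z\mid Y$; and (iii) no shock is idiosyncratic to $Y$. Then $Y$ is severally ill-defined in $\mathbf O$, it has two determinants, and $\mathcal G_O$ is $X\leftarrow\!\!\diamond\, Y\diamond\!\!\to Z$.

The four models below have additive shocks and a single aggregate. Each satisfies all the hypotheses, as the appendix verifies. In the last three, the shocks are standard normal. Variables with no displayed assignment equal their own shocks.

*Example 1: Shocks must be tested jointly.* Let
$$A:=U+S_A,\quad B:=T+S_B,\quad X:=A+S_X,\quad Z:=B+S_Z,\quad Y:=A+B.$$
Here $S_A$ is uniform on $\{0,1\}$, $S_B$ on $\{0,2\}$, and $U,T,S_X,S_Z$ on $\{0,4\}$. The remainder of $Y$ modulo 4 reveals $S_A$ and $S_B$. Hence $X\perp S_A\mid Y$ and $Z\perp S_B\mid Y$, so $Y$ is not severally ill-defined. Yet it matters greatly to $X$ whether $Y=4$ comes from $A$ or from $B$.

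*Example 2: Determinants must be counted in groups.* Let $X:=A_1+A_2+S_X$, $Z:=B+S_Z$, and $Y:=A_1+A_2+B$. There are three determinants.

*Example 3: The outer variables may be determinants.* Let $Y:=X+Z$. Then $\mathcal G_O$ is $X\Rightarrow Y\Leftarrow Z$.

*Example 4: Shocks may cancel in an outer aggregate.* Let $Y:=Z+S_Y$ and $A:=Z+S_A$, and let $X:=Y-A$ be the aggregate. Then $Y$ is ordinary, hence not ill-defined on either reading.

Here is the criterion with the corresponding repairs (proof in appendix).

> **Proposition 1: Sufficient condition for joint ill-definedness** In a model as in section 3, let $\mathbf O=\{X,Y,Z\}$. Suppose that (1) no shock hits both $X$ and $Z$, (2) $X\not\perp Z\mid Y$, and (3) no shock is idiosyncratic to $Y$. Then:
>
> a) $Y$ is an aggregate whose determinants divide into two nonempty, independent groups: $\mathbf A$, the ancestors of $X$, and $\mathbf B$, the ancestors of $Z$.
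>
> b) $X\not\perp\mathbf A\mid Y$ and $Z\not\perp\mathbf B\mid Y$. Moreover, $Y$ jointly fails to screen both $X$ and $Z$, and so is jointly ill-defined in $\mathbf O$.
>
> c) If $X$ and $Z$ are ordinary and are not determinants of $Y$, then $\mathcal G_O$, on the joint reading, is $X\leftarrow\!\!\diamond\, Y\diamond\!\!\to Z$.

For instance, with D1, TC, and D2 as $X$, $Y$, and $Z$, the groups are {HDL} and {LDL}. The proposition covers arbitrary functions and distributions and any number of determinants. It does not assume $X\not\perp Y$ or $Y\not\perp Z$.

When $X$ and $Z$ are ordinary, condition 1 follows from the printed hypotheses: a common ancestor would d-connect them in $\mathcal G_W$, contradicting $X\perp Z$ under CFC. Moreover, the printed graph itself requires that $X$ and $Z$ be ordinary and not determinants of $Y$. An edge $\diamond\!\!\to$ always ends at an ordinary variable, and a determinant would send an edge $\Rightarrow$. Thus our conditions on $X$ and $Z$ exclude only models in which the printed criterion is false.

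The printed notion of ill-definedness returns under either of two further conditions.

> **Proposition 2: Sufficient conditions for the printed reading** Assume conditions 1–3.
>
> a) If at most three shocks hit $Y$, then $Y$ is severally ill-defined in $\mathbf O$. If only two do, then $Y$ has exactly two determinants and severally fails to screen both $X$ and $Z$.
>
> b) Suppose instead that, for each shock $S$, neither $X\perp S\mid Y$ nor $Z\perp S\mid Y$ holds unless it is a d-separation in the graph of all variables and shocks. Then $Y$ severally fails to screen both $X$ and $Z$.
>
> Whenever $Y$ severally fails to screen both, part c of proposition 1 holds on the printed reading too.

For instance, only two shocks hit TC, so the printed conclusion holds for it word for word. Example 1 has four shocks on $Y$, so the bound of three is sharp. Example 2 shows that three shocks already permit a third determinant. The proviso in part b is a faithfulness assumption, of the kind under which Casini et al. state their own proposition 1.

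**5. Conclusion.** If the outer variables share no shock and the middle one has no idiosyncratic shock, then the determinants of the middle variable must split between the two sides. If the outer variables are also dependent given the middle one, contraction shows that it cannot replace either group. This proves the criterion for groups of determinants and jointly tested shocks. The stronger printed form needs further assumptions, such as those above. Whether the required shocks can be recovered from data is a separate question, which we have not addressed.

## Appendix

*Proof of Proposition 1.* (a, b) Let $\mathbf D$ be $\mathbf{Det}_Y$ if $Y$ is an aggregate and $\{Y\}$ otherwise. Either way, $Y$ is a function of $\mathbf D$. The shock of each member of $\mathbf D$ is listed and hits $Y$. By condition 3 it hits $X$ or $Z$, and by condition 1 not both. So $\mathbf D$ splits into a set $\mathbf A$ of ancestors of $X$ and a set $\mathbf B$ of ancestors of $Z$.

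The vectors $(X,\mathbf A)$ and $(Z,\mathbf B)$ are functions of disjoint sets of shocks, hence independent. Since $Y$ is a function of $(\mathbf A,\mathbf B)$, weak union and the function rule give $X\perp (Y,Z)\mid\mathbf A$, and then
$$X\perp Z\mid(\mathbf A,Y).$$
If also $X\perp\mathbf A\mid Y$, contraction yields $X\perp Z\mid Y$, against condition 2. Hence $X\not\perp\mathbf A\mid Y$ and, symmetrically, $Z\not\perp\mathbf B\mid Y$. In particular, neither group is empty, so $\mathbf D\ne\{Y\}$ and $Y$ is an aggregate. Finally, $\mathbf A$ is a function of $\mathbf C_X$, so $X\not\perp\mathbf C_X\mid Y$, and likewise for $Z$.

(c) By condition 1, no edge joins $X$ and $Z$. Being ordinary, $X$ has no determinants and does not descend from $Y$. Nor is it an ancestor of $Y$. It would then be a proper ancestor of a member of $\mathbf A$, closing a cycle, or of $\mathbf B$, violating condition 1. Any member of $\mathbf A$ is unobserved and reaches $X$ by standard edges, avoiding $Y$ (an aggregate) and $Z$ (by condition 1). By part b, the edge between $Y$ and $X$ is therefore $Y\diamond\!\!\to X$. The same holds for $Z$. QED

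*Proof of Proposition 2.* (a) Every shock that hits $Y$ hits a member of $\mathbf A$ or $\mathbf B$. These shocks thus split into the disjoint, nonempty sets $\mathbf C_X$ and $\mathbf C_Z$. With at most three shocks, one set is a singleton, and for it the two readings agree. With two shocks, both are singletons; and since each determinant has its own shock, there are just two determinants.

(b) A shock $S$ in $\mathbf C_X$ has a directed path to $X$. This path avoids $Y$, for otherwise the shocks of $\mathbf B$ would hit $X$. It therefore d-connects $S$ and $X$ given $Y$, and $X\not\perp S\mid Y$. The same holds for $Z$.

The last assertion follows because the proof of proposition 1c uses the reading only to conclude that $Y$ fails to screen $X$ and $Z$. QED

*Verification of the Examples.* In each example, $X$ and $Z$ are functions of disjoint sets of shocks (in example 4, $X=S_Y-S_A$). Both have positive covariance with $Y$, and every shock that hits $Y$ hits $X$ or $Z$. It remains to check $X\not\perp Z\mid Y$ and CFC. For CFC, it suffices to check pairs of variables within each connected component of $\mathcal G_W$.

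In example 1, the event $Y=4$ leaves $(A,B)=(0,4)$ or $(4,0)$. Given that event, $X=0$ and $Z=0$ each have probability $1/4$ but are incompatible, so $X\not\perp Z\mid Y$. The components are $U\to A\to X$ and $T\to B\to Z$. In the first, all three covariances are positive, as is that of $A$ and $X$ given $U$. Given $X=4$, we have $U=A$, uniform on $\{0,4\}$, so $U\not\perp A\mid X$. Only the entailed independence $U\perp X\mid A$ remains. The second chain is checked identically.

In the Gaussian examples,
$$\operatorname{Cov}(X,Z\mid Y)=-\operatorname{Cov}(X,Y)\operatorname{Cov}(Y,Z)/\operatorname{Var}(Y)\ne0.$$
In example 2, CFC holds because $\operatorname{Cov}(B,Z)=\operatorname{Cov}(A_i,X)=\operatorname{Cov}(A_i,X\mid A_j)=1$ for $i\ne j$, and $\operatorname{Cov}(A_1,A_2\mid X)=-1/3$. In example 3, $\mathcal G_W$ has no edges. In example 4, it is $Y\leftarrow Z\to A$, all three covariances equal 1, and $\operatorname{Cov}(Y,Z\mid A)=\operatorname{Cov}(A,Z\mid Y)=1/2$. QED
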